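# The Limits of Regularization in Online Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online isotonic regression, a learner predicts the labels of $T$ ordered points one at a time and competes under squared loss with all non-decreasing functions. Kotłowski, Koolen and Malek (2016) showed that the minimax regret is $T^{1/3}$ up to logarithmic factors. They asked whether a regularized version of Follow the Leader, or the forward algorithm, can be made to work. We show that the best regret available to these methods is $\Theta(\sqrt T)$. The lower bound holds for every regularizer on the isotonic functions, convex or not, and for every way of guessing the label in the forward step. The rate $\Theta(\sqrt T)$ is also the best that Exponential Weights can achieve with a log-concave prior. For arbitrary priors we find a phase transition in the learning rate $\eta$: the best regret exponent of forward prediction is $1/3$ for $\eta\le2$ and $1/2$ for every $\eta>2$. Finally, on the $d$-dimensional grid the best regularized leader has regret $\Theta(T^{d/(d+1)})$.

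## 1 Introduction

We study how far the standard tools of online convex optimization can be pushed in online isotonic regression. The learner knows $T$ linearly ordered points in advance. An adversary presents them in an order of its choice, and the learner must predict each label before seeing it. The regret compares the learner's total squared loss with that of the best isotonic (non-decreasing) function.

Kotłowski, Koolen and Malek (2016), henceforth KKM, introduced this problem. They proved an $\Omega(T^{1/3})$ lower bound and obtained regret $O(T^{1/3}\log^{2/3}T)$ by running Exponential Weights on a finite net. They also showed that two natural methods have linear regret: Follow the Regularized Leader (FTRL) with the Euclidean regularizer, and Exponential Weights with the uniform prior. These failures could be blamed on a poor regularizer or prior. Accordingly, KKM asked about other regularizers such as relative entropy, about the forward (Vovk–Azoury–Warmuth) algorithm, and about continuous priors that allow efficient computation.

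We show that a better regularizer brings the regret down to $O(\sqrt T)$, and that no regularizer does better. The lower bound requires neither convexity nor smoothness, and it survives the forward step. It also holds for all log-concave priors, which are the natural candidates for efficient sampling. Table 1 collects the results.

| Family of algorithms | Best regret in the family | Source |
|---|---|---|
| FTRL, any regularizer | $\Theta(\sqrt T)$ | Theorems 1, 2 |
| Forward, any regularizer and guesses | $\Theta(\sqrt T)$ | Theorems 1, 5 |
| Exponential Weights, any log-concave prior and $\eta$ | $\Theta(\sqrt T)$ | Theorems 1, 6 |
| Forward, any prior, fixed $\eta>2$ | $\tilde\Theta(\sqrt T)$ | Theorems 1, 5 |
| Forward, any prior, fixed $\eta\le2$ | $\tilde\Theta(T^{1/3})$ | KKM; Section 5 |
| FTRL on the $d$-dimensional grid | $\Theta(T^{d/(d+1)})$ | Theorems 1, 2 |

*Table 1: All rows but the last concern the linear order. A tilde hides logarithmic factors.*

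The lower bounds for regularizers rest on one mechanism. An algorithm with regret $B$ must react to a new feature of the data within about $B$ trials. The adversary can create such a feature, cancel it with further labels, and start again further to the right. The leader therefore moves about $T/B$ times. We show that each move adds a constant to the regret, which is never recovered. Hence $B\gtrsim T/B$.

### 1.1 Related work

The closest results are KKM's two linear lower bounds, each of which concerns one specific form of regularizer or prior. Kotłowski, Koolen and Malek (2017) studied unregularized forward algorithms with arbitrary guesses when the points arrive in random order. Our definition of a forward algorithm extends theirs, and we adapt their leave-one-out idea in Appendix A.4.

Baby and Wang (2019) showed that forecasters which are linear in the labels have regret of order at least $\sqrt T$, up to logarithms, on sequences of bounded variation. The algorithms considered here are in general nonlinear.

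Our accounting starts from the be-the-leader argument (Kalai and Vempala, 2005) and the mixability gap (de Rooij et al., 2014). Gofer and Mansour (2016) and Guzmán et al. (2021) observed that FTRL with a fixed regularizer never has negative regret, a fact we use. The former also give variation-based lower bounds for linear losses. Lower bounds for particular regularizers, or for restricted families of them, are known in other problems (Zimmert et al., 2022; Johnson et al., 2025). In parametric models, Grünwald and Kotłowski (2010) showed that plug-in prediction can lose a constant factor.

## 2 Problem statement

Let $X=\{1,\dots,n\}^d$ carry the coordinatewise order, and let $T=n^d$. KKM's problem is the case $d=1$. Let $\mathcal F$ be the set of isotonic functions $f\colon X\to[0,1]$. In trial $t$ the adversary selects an unlabeled point $i_t$, the learner predicts $\hat y_t\in[0,1]$, and a label $y_{i_t}\in[0,1]$ is revealed.

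A *data set* $D$ is a set of labeled points, and $D+(i,y)$ denotes its extension by one more point. We write $D_t$ for the data after $t$ trials and $\hat L_t$ for the learner's total squared loss so far. Define
$$L_D(f)=\sum_{(i,y)\in D}(y-f_i)^2,\qquad L^*(D)=\min_{f\in\mathcal F}L_D(f),\qquad \mathrm{Reg}_t=\hat L_t-L^*(D_t).$$
The *worst-case regret* $B$ of an algorithm is the supremum of $\mathbb E\,\mathrm{Reg}_T$ over fixed sequences of points and labels. The expectation is over the learner's randomness, if any.

**Stopping early.** Any partial sequence can be completed by labeling the remaining points with a minimizer of $L_{D_t}$. This cannot decrease the regret. Hence, for every random partial sequence of length $\tau$ that is independent of the learner's randomness,
$$\mathbb E\,\mathrm{Reg}_\tau\le B.\tag{1}$$

**Regularizers and priors.** We treat both through a penalty $\rho$ on probability distributions $Q$ over $\mathcal F$.

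- A *scheme of rate $\eta\in(0,\infty)$* is given by a prior $\mu$ on $\mathcal F$. Its penalty is $\rho(Q)=\mathrm{KL}(Q\|\mu)/\eta$.
- A *scheme of rate $\eta=\infty$* is given by a regularizer, that is, a lower semicontinuous $R\colon\mathcal F\to[0,\infty]$ with minimum $0$. Its penalty is $R(f)$ at the point mass on $f$, and $\infty$ at all other distributions.

A scheme may depend on $T$. Its *potential* is
$$\Phi(D)=\min_Q\{\rho(Q)+\mathbb E_QL_D(f)\}.\tag{2}$$
Note that $\Phi(\emptyset)=0$ and $\Phi\ge L^*$. A minimizer in (2) is called a *leader*. For finite $\eta$ it is the posterior, proportional to $e^{-\eta L_D}d\mu$, and $\Phi(D)=-\frac1\eta\log\int e^{-\eta L_D}d\mu$. Once a leader of $D$ is chosen, $m_i(D)$ and $v_i(D)$ denote the mean and variance of $f_i$ under it.

**Plug-in and forward algorithms.** A *plug-in algorithm* fixes a leader for each data set and predicts $m_i(D)$ at the point $i$. This is FTRL when $\eta=\infty$ and Exponential Weights otherwise.

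Let $z^-$ be the smallest mean of $f_i$ among the leaders of $D+(i,0)$, and let $z^+$ be the largest among the leaders of $D+(i,1)$. A *forward algorithm* is any algorithm whose prediction always lies in $[z^-,z^+]$.

This covers every rule that guesses a label and refits, because the refitted value is non-decreasing in the guess. For $\eta=\infty$ this follows by adding the two optimality inequalities, and it holds for any choice of leaders at distinct guesses. For finite $\eta$, the derivative of the refitted value is $2\eta$ times a variance.

Plug-in predictions also lie in $[z^-,z^+]$. For $\eta=\infty$, a leader $f$ of $D$ is a leader of $D+(i,f_i)$. For finite $\eta$, the labels $1$ and $0$ reweight the posterior by an increasing and a decreasing function of $f_i$, respectively.

## 3 An optimal regularizer

We first exhibit a scheme that matches the lower bounds to come. The analysis is a standard log-determinant argument (see Azoury and Warmuth, 2001).

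Let $w=\lceil n^{1/(d+1)}\rceil$, $s=w^d$ and $k=\lceil n/w\rceil$, so that $k\le s$. Cut $X$ into $N=k^d$ blocks of side at most $w$. Let $\mathcal F'\subset\mathbb R^N$ be the convex body of isotonic functions that are constant on blocks. On $\mathcal F'$ put
$$R(u)=s\sum_b(u_b-u_{b-e_1})^2,$$
where $u_b=0$ if $b_1=0$. Put $R=\infty$ outside $\mathcal F'$. For finite $\eta$, use the log-concave prior on $\mathcal F'$ with density proportional to $e^{-\eta R}$.

**Theorem 1.** *For every $\eta\in(0,\infty]$, the plug-in algorithm of this scheme satisfies*
$$\mathrm{Reg}_T\le C_d\,T^{d/(d+1)}\Big(1+\frac{\log T}{\eta}\Big).$$

**Proof.** Write $R(u)=u^\top A_0u$. Let $x_t$ be the unit vector of the block containing $i_t$, and set $A_t=A_{t-1}+x_tx_t^\top$ and $h_t=x_t^\top A_{t-1}^{-1}x_t$. We have $\det A_0=s^N$, $A_T\preceq5sI$ and $h_t\le k/s\le1$. Hence
$$\sum_th_t\le\sum_t\log_2(1+h_t)=\log_2\frac{\det A_T}{\det A_0}\le3N.$$

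We claim that the loss in trial $t$ exceeds $\Phi(D_t)-\Phi(D_{t-1})$ by at most $h_t$. For $\eta=\infty$, moving from the leader by a vector $a$ within $\mathcal F'$ raises the old objective by at least $a^\top A_{t-1}a$. It lowers the new loss by at most $2|x_t^\top a|$. The net gain is at most $h_t$.

For finite $\eta$, let $U=f_{i_t}-\hat y_t$ under the posterior. The excess equals
$$\tfrac1\eta\log\mathbb E\exp\big(2\eta(y_{i_t}-\hat y_t)U-\eta U^2\big).$$
Restricting a Gaussian to a convex set does not increase its covariance (Brascamp and Lieb, 1976). So $U$ has variance at most $h_t/(2\eta)$ under every linear exponential tilt of the posterior. This gives $\log\mathbb Ee^{\lambda U}\le\lambda^2h_t/(4\eta)$ and proves the claim.

It remains to bound $\Phi(D_T)$. Let $f^*$ minimize $L_{D_T}$, and let $u_b$ be its value at the least point of block $b$. The oscillations of $f^*$ on the blocks of one diagonal sum to at most $1$, and there are at most $dk^{d-1}$ diagonals. Thus $L_{D_T}(u)\le L^*(D_T)+2dsk^{d-1}$. Also $R\le sk^{d-1}$ on $\mathcal F'$.

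For finite $\eta$, the set $(1-\frac1T)u+\frac1T\mathcal F'$ has prior mass at least $T^{-N}e^{-\eta sk^{d-1}}$, and its members have loss at most $L_{D_T}(u)+2$. In both cases,
$$\mathrm{Reg}_T\le3N+(2d+1)sk^{d-1}+2+\frac{N\log T}\eta.$$
Both $N$ and $sk^{d-1}$ are $O_d(T^{d/(d+1)})$. ∎

## 4 Lower bound

**Theorem 2.** *For each $d$ there is $c_d>0$ such that, for all large $T$, every plug-in algorithm of any rate $\eta\in[100,\infty]$ has worst-case regret at least $c_dT^{d/(d+1)}$. This remains true if the scheme is drawn at random before the game.*

Random schemes include Follow the Perturbed Leader with any fixed perturbation law. The bound exceeds the minimax regret by a power of $T$ in every dimension. For $d\ge2$ the minimax regret is $\tilde O(T^{1-1/d})$, by the Rademacher bound of Cesa-Bianchi and Shamir (2011) and the complexity estimates of Han et al. (2019).

### 4.1 The price of moving the leader

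For a chosen leader $Q$ of $D$ and an unlabeled point $i$, define the *gaps*
$$g(D,i,y)=\mathbb E_Q(y-f_i)^2-\Phi(D+(i,y))+\Phi(D),\qquad G(D,i)=g(D,i,0)+g(D,i,1).$$
Thus $g(D,i,y)\ge0$ is the amount by which $Q$ fails to be optimal for $D+(i,y)$. By definition,
$$(y-m_i(D))^2=\Phi(D+(i,y))-\Phi(D)+g(D,i,y)-v_i(D).\tag{3}$$

Without convexity, the leader can jump at a tie and leave no gap. But the old leader is then still competitive, so a gap appears one trial later. The next lemma makes this precise. Let $\varphi$ denote clipping to $[\frac14,\frac34]$.

**Lemma 3.** *Let $D'=D+(i,y)$ and let $j$ be unlabeled in $D'$. For every scheme and any leaders of $D$ and $D'$,*
$$|\varphi(m_j(D'))-\varphi(m_j(D))|\le2\big[G(D',j)+g(D,i,y)+v_j(D)\big].$$

**Proof.** Write $a=m_j(D)$ and $a'=m_j(D')$. Substituting the leader of $D$ into (2) gives
$$\Phi(D'+(j,y'))\le\Phi(D')+g(D,i,y)+(y'-a)^2+v_j(D).$$
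Therefore
$$g(D',j,y')\ge(y'-a')^2-(y'-a)^2-g(D,i,y)-v_j(D).$$
If $a\ge a'$, take $y'=1$. The difference of squares is then $\int_{a'}^a2(1-x)\,dx\ge\frac12(\varphi(a)-\varphi(a'))$. If $a<a'$, take $y'=0$ and argue symmetrically. ∎

**Lemma 4.** *If $\eta\ge100$, then $G(D,i)\ge2.45\,v_i(D)$.*

**Proof.** For $\eta=\infty$ the variance is zero, so let $\eta$ be finite. Write $m=m_i(D)$, $v=v_i(D)$ and $U=f_i-m$. By symmetry assume $m\le\frac12$.

For $\lambda\in\{2,-1\}$, the measure $Q'=(1+\lambda U)Q$ is a probability distribution, and $\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)=\lambda^2v$. The Gibbs variational principle bounds the increment of $\Phi$ by $\mathbb E_{Q'}(y-f_i)^2+\mathrm{KL}(Q'\|Q)/\eta$. Hence
$$g(D,i,y)\ge\lambda\big(2(y-m)v-\mathbb E_QU^3\big)-\lambda^2v/\eta.$$
Use $\lambda=2$ for $y=1$ and $\lambda=-1$ for $y=0$. Since $\mathbb E_QU^3\le(1-m)v$, the sum is at least $(3-m-5/\eta)v\ge2.45v$. ∎

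### 4.2 Proof of Theorem 2

**The sequence.** Let $w=\lceil n^{1/(d+1)}\rceil$, $k=\lfloor n/(2w)\rfloor$ and $s=(2w)^d/2$, so that $k\le s$. Cut $\{1,\dots,2wk\}^d$ into $k^d$ cubic *cells* of side $2w$. Halve each cell along the first coordinate. Its $s$ lower points are *active*, and the *partner* of an active point $x$ is $x+we_1$.

Group the cells into at most $dk$ *layers* according to the sum of their coordinates. Points in distinct cells of one layer are incomparable. Each cell $c$ receives an independent parameter $\theta_c$, uniform on $[0.51,0.55]$. The adversary treats the layers from the bottom up, in two steps each:

1. It reveals the active points of the layer in uniformly random order, with independent Bernoulli$(\theta_c)$ labels.
2. It reveals their partners, with independent Bernoulli$(0.45)$ labels.

All expectations below include the choice of the scheme, if it is random.

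Each label value has conditional probability at least $0.45$. By Lemma 4, the conditional mean of $g-v$ in (3) is therefore at least $(0.45-1/2.45)G\ge G/25$. Summing (3) and using (1) and $\Phi\ge L^*$, we obtain for every $t$
$$B\ge\mathbb E\,\mathrm{Reg}_t\ge\frac1{25}\sum_{q\le t}\mathbb E\,G(D_{q-1},i_q)\ge0.\tag{4}$$

**The learner must follow every layer.** Let $D$ be the data just before a given layer, and let $a=0.51$. Define
$$Z=\max_U\sum_{(i,y)\in D,\ i\in U}(y-a),$$
where $U$ ranges over the upper sets of $X$, including the empty set.

An upper set that contains an active point also contains its partner. So, given the parameters, the terms of each sum have average mean at most $-0.01$. By Hoeffding's lemma, each sum $S$ satisfies $\mathbb Ee^{0.08S}\le1$. There are at most $(n+1)^{n^{d-1}}$ upper sets, and hence
$$\mathbb EZ\le z:=12.5\,n^{d-1}\log(n+1).$$

For any $f\in\mathcal F$,
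$$L_D(\min\{f,a\})-L_D(f)\le2\sum_{(i,y)\in D}(f_i-a)_+(y-a)=2\int_a^1\sum_{(i,y)\in D,\ f_i>u}(y-a)\,du\le Z.$$
Take $f$ optimal for $D$. Form the comparator that equals $\min\{f,a\}$ on earlier layers, $\theta_c$ on each cell $c$ of the current layer, and $1$ elsewhere. It is isotonic.

Compare the learner with this function at the end of step 1. The expected regret is at most $B$ at that time, and by (4) it was nonnegative before the layer. So on the active points of this layer, the learner's expected loss exceeds that of the parameters $\theta_c$ by at most $B+z$. Summing over layers, and writing $c(i)$ for the cell of $i$,
$$\sum_{t:\ i_t\text{ active}}\mathbb E(\hat y_t-\theta_{c(i_t)})^2\le dk(B+z).\tag{5}$$

**Following a layer produces gaps.** Generate the random order in a layer by giving its active points independent uniform arrival times in $[0,1]$. Let $D_u^{-j}$ consist of the earlier layers and all active points of this layer, other than $j$, that arrive before time $u$. For an active point $j$ of a cell $c$, define
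$$\gamma_j(u)=\mathbb E\,G(D_u^{-j},j),\qquad e_j(u)=\mathbb E\big(m_j(D_u^{-j})-\theta_c\big)^2.$$
Conditioning on the arrival time of $j$ shows that its trial contributes $\int_0^1\gamma_j$ to the sum in (4) and $\int_0^1e_j$ to the sum in (5).

Fix $u\in[\frac13,\frac23]$ and drop it from $\gamma_j$ and $e_j$. Consider the polynomial
$$\psi(\theta)=\mathbb E\big[\varphi(m_j(D_u^{-j}))\mid\theta_c=\theta\big].$$
We bound $\mathbb E|\psi'(\theta_c)|$ from both sides.

Let $\ell=0.04$ be the length of the parameter interval. Jensen's inequality gives $\mathbb E(\psi(\theta_c)-\theta_c)^2\le e_j$. Since $\operatorname{Var}\theta_c=\ell^2/12$, this implies $\operatorname{Cov}(\psi(\theta_c),\theta_c)\ge\ell^2/24-e_j/2$. Integration by parts gives
$$\operatorname{Cov}(\psi(\theta_c),\theta_c)=\tfrac12\mathbb E\big[\psi'(\theta_c)(\theta_c-0.51)(0.55-\theta_c)\big]\le\tfrac{\ell^2}8\,\mathbb E|\psi'(\theta_c)|.$$
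Therefore
$$\mathbb E|\psi'(\theta_c)|\ge\tfrac13-2500\,e_j.\tag{6}$$

For another active point $i$ of $c$, let $E_i$ be $D_u^{-j}$ with $i$ removed, and let $E_i^y=E_i+(i,y)$. Differentiating the product measure (the Margulis–Russo formula) gives
$$\psi'(\theta)=u\sum_{i\ne j}\mathbb E\big[\varphi(m_j(E_i^1))-\varphi(m_j(E_i^0))\mid\theta_c=\theta\big].$$
Apply Lemma 3 to $(E_i,E_i^0)$ and to $(E_i,E_i^1)$, and use $2v_j(E_i)\le G(E_i,j)$. The difference in the bracket has absolute value at most
$$2\big[G(E_i^0,j)+G(E_i^1,j)+G(E_i,j)\big]+2G(E_i,i).$$
Given $E_i$ and the parameters, $D_u^{-j}$ equals each of $E_i^0$, $E_i^1$ and $E_i$ with probability at least $0.15$. Likewise, $D_u^{-i}$ equals $E_i$ with probability at least $\frac13$. So the last display has expectation at most $14\gamma_j+6\gamma_i$.

Combine this with (6) and sum over the active points $j$ of the cell:
$$\frac s3-2500\sum_je_j\le20s\sum_j\gamma_j.$$
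Now integrate over $u\in[\frac13,\frac23]$, sum over all cells, and apply (4) and (5):
$$\frac{k^ds}9-2500\,dk(B+z)\le500\,sB.$$
Since $k\le s$, we get $(1+5d)B\ge k^d/4500-5dz$. Here $k^d$ is of order $n^{d^2/(d+1)}=T^{d/(d+1)}$. Moreover $z=o(k^d)$, because $d-1<d^2/(d+1)$. ∎

**Regularizers that change.** Suppose FTRL uses a finite regularizer $R_D\ge0$ that depends on the data set, with $\min R_\emptyset=0$. Suppose also that on every sequence
$$\sum_t\sup_f\big(R_{D_t}(f)-R_{D_{t-1}}(f)\big)_+\le V.$$
Add to each gap the corresponding term of this sum. The modified gaps are nonnegative and satisfy Lemma 3, by the same proof. Inequality (4) holds with $V$ added to both $B$ and the regret. The rest of the argument is unchanged and gives $B+V\ge c_dT^{d/(d+1)}$.

For a non-decreasing schedule $\lambda_tR$ one may take $V=\lambda_T\max R$, which is the penalty term in the usual FTRL bound. So no such schedule makes that bound smaller than order $T^{d/(d+1)}$.

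## 5 Forward algorithms

From here on $d=1$. A forward algorithm can lose less than the plug-in algorithm, so (4) no longer holds. We show that the adversary can keep this saving below the gaps.

**Theorem 5.** *For each $\eta\in(2,\infty]$ there is $c_\eta>0$ such that, for all large $T$, every forward algorithm of every scheme of rate $\eta$ has worst-case regret at least $c_\eta\sqrt T$.*

Appendix A contains the complete argument.

**Proof (sketch).** The adversary alternates between label means $\frac12+\delta$ and $\frac12-\delta$ on about $\sqrt T$ consecutive segments. Unless the regret is already large, the leader moves by order $\delta$ on each segment.

A small fraction of the trials are *probes*. A probe queries the unlabeled point where the leader has just moved most. It draws the label with the leader's own mean, so that deviating from the leader cannot help. By Lemma 3, the probes collect gaps proportional to the total movement.

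In the other trials, the forward step saves only $O(\delta)$ times the movement, plus $O(\delta^2)$ per segment. Finally, for finite $\eta$ the posterior concentrates near $\frac12$, where $g\approx\frac\eta2v$. Thus $g-v$ is a fixed positive fraction of $g$ as soon as $\eta>2$. ∎

**The threshold is sharp.** For $\eta\le2$ the squared loss is $\eta$-mixable (Vovk, 1990). That is, some prediction $\hat y$ satisfies
$$(y-\hat y)^2\le\Phi(D+(i,y))-\Phi(D)\qquad\text{for }y\in\{0,1\}.$$
By (2), the right side is at least $(z^-)^2$ for $y=0$ and at least $(1-z^+)^2$ for $y=1$. Clipping $\hat y$ to $[z^-,z^+]$ therefore preserves both inequalities. They extend to all $y\in[0,1]$, because the right side minus the left is concave in $y$.

We obtain a forward algorithm with $\hat L_T\le\Phi(D_T)$. With the uniform prior on KKM's net, their analysis bounds its regret by $O_\eta(T^{1/3}\log^{2/3}T)$. Together with Theorems 1 and 5, this shows that the best exponent jumps from $1/3$ to $1/2$ at $\eta=2$.

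## 6 Log-concave priors

We call a prior log-concave if it has a log-concave density on some affine subspace. The uniform prior on $\mathcal F$ is an example.

**Theorem 6.** *There is $c>0$ such that, for all large $T$, Exponential Weights with any log-concave prior on $\mathcal F$ and any $\eta>0$ has worst-case regret at least $c\sqrt T$. For $\eta\le100$, this regret occurs on isotonic labels revealed from left to right.*

On such sequences KKM showed that the minimax regret is at most $1$.

**Proof.** Theorem 2 covers $\eta\ge100$, so assume $\eta\le100$. We use two classical facts. Affine images of log-concave distributions are log-concave (Prékopa, 1973). A nonnegative log-concave variable satisfies $\mathbb EY^r\le r!\,(\mathbb EY)^r$ for all integers $r\ge1$ (Barlow et al., 1963).

Every posterior is log-concave. For a binary label $y$, apply the moment bound with $r=2$ to $|y-f_i|$, which is affine in $f$ on $\mathcal F$:
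$$\Phi(D+(i,y))-\Phi(D)\le\mathbb E_Q(y-f_i)^2\le2(y-m_i(D))^2.$$
Hence $\hat L_T\ge\Phi(D_T)/2$ on binary sequences.

Let $s=\lfloor\sqrt T\rfloor$ and $k=\lfloor s/2\rfloor$, and take $k$ disjoint intervals of $2s$ points. The increases of $f$ across these intervals sum to at most $1$. So for one of them, the increase $Y$ has prior mean at most $1/k$. The moment bounds give $\mathbb E_\mu e^{kY/2}\le2$, and thus $\mu(Y>\frac12)\le2e^{-k/4}$.

Label all points up to the middle of this interval with $0$ and all later points with $1$, so that $L^*(D_T)=0$. Pair the $s$ left points of the interval with its $s$ right points. If $Y\le\frac12$, then $f$ loses at least $\frac18$ on each pair. By (2), $\Phi$ is non-increasing in $\eta$, so
$$\Phi(D_T)\ge-\frac1{100}\log\big(e^{-100s/8}+2e^{-k/4}\big)=\Omega(\sqrt T).\qquad∎$$

## 7 Conclusions and open problem

We found that the best regret of FTRL and of the forward algorithm, over all regularizers on the isotonic functions, is of order $\sqrt T$. In particular, relative entropy does not attain the minimax rate. Exponential Weights can attain it only with a prior that is not log-concave, and never with a fixed learning rate above $2$.

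Our lower bounds concern schemes that are supported on $\mathcal F$ and use the exact squared losses. They do not cover mirror descent or other methods that linearize the loss. Nor do they cover regularizers whose total change during the game is of order $\sqrt T$ or more. The main question we leave open is whether mirror descent, with some mirror map on $\mathcal F$, can achieve regret $o(\sqrt T)$.

## Appendix A. Full proof of Theorem 5

Let $p=10^{-3}$. Let $\delta\in(0,\frac18]$ be a small constant that depends only on $\eta$ and is chosen below. Set
$$M=\lceil\sqrt T/\delta\rceil,\qquad k=\Big\lfloor\frac{T-2M}{15M}\Big\rfloor,\qquad\Gamma^\circ=\frac{\delta^2M}{20}.$$
All asymptotic notation is uniform over the schemes of rate $\eta$ and their forward algorithms.

### A.1 The adversary

The label of a point $i$ will be Bernoulli, with a conditional mean denoted by $\theta_i$. After each trial, the adversary selects a leader $Q_t$ of $D_t$. It takes one that attains $z^+$ if the label was $1$, and one that attains $z^-$ if it was $0$. The leader $Q_0$ is arbitrary. Let $m^t\in\mathcal F$ be the mean of $Q_t$.

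Let $g_t$ and $v_t$ be the gap and variance in (3) for trial $t$. Define the learner's saving and the excess potential by
$$r_t=(y_{i_t}-m^{t-1}_{i_t})^2-(y_{i_t}-\hat y_t)^2,\qquad\Gamma_t=\Phi(D_t)-L^*(D_t)\ge0.$$
Summing (3) gives
$$\mathrm{Reg}_t=\Gamma_t+\sum_{q\le t}(g_q-v_q-r_q).\tag{7}$$
By (2) and Jensen's inequality, $L_{D_t}(m^t)\le L^*(D_t)+\Gamma_t$.

The first $M$ and the last $M$ points are *buffers*. Between them lie $k$ consecutive *cells*. Each cell consists, from left to right, of three parts $A^+$, $W$, $A^-$ of $5M$ points each.

**Opening.** The $2M$ buffer points are revealed in uniformly random order. Their label means are $\frac12-\delta$ on the left and $\frac12+\delta$ on the right.

**Main phase.** The cells are treated from left to right, each in two *stages* of $M$ trials. For a trial $t$ in a cell, define
$$\Delta_t=\max_j|\varphi(m^t_j)-\varphi(m^{t-1}_j)|,$$
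where $j$ ranges over the points of that cell that are unlabeled after trial $t$. There are two kinds of trial.

- A *probe* at trial $t$ queries a point $j$ attaining $\Delta_{t-1}$ and uses $\theta_j=m^{t-1}_j$.
- A *push* at trial $t$ works in $A^+$ with label mean $\frac12+\delta$ during the first stage, and in $A^-$ with label mean $\frac12-\delta$ during the second. It splits the first $3M$ unlabeled points of that part into $M$ consecutive triples $i^-<i<i^+$. It queries the middle point of a triple that minimizes $m^{t-1}_{i^+}-m^{t-1}_{i^-}$.

The first trial of a cell is a push and the last is a probe. Every other trial is independently a probe with probability $p$, and a push otherwise.

**Stopping.** Let $n_I$ be the current number of labeled points in an interval $I$. Sums over $I$ always run over these points. A time $t\ge2M$ is *regular* if:

- (R1) $\Gamma_t\le\Gamma^\circ$;
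- (R2) no stage so far contains more than $2pM$ probes;
- (R3) $|\sum_{i\in I}(y_i-\theta_i)|\le p\delta(n_I+M)$ for every interval $I$.

The adversary stops at the first irregular time or at the end of the last cell, whichever comes first. Call this time $\tau$. The sequence does not depend on the learner's predictions, so (1) applies.

The probability that (R2) or (R3) ever fails is $o(1)$. For (R2), use the Chernoff bound. For (R3), take $\lambda=\pm8p\delta$. By Hoeffding's lemma,
$$\exp\Big(\lambda\sum_{i\in I}(y_i-\theta_i)-\lambda^2n_I/8\Big)$$
is a supermartingale. The maximal inequality and a union bound give failure probability at most $2T^2e^{-8p^2\delta^2M}$.

### A.2 The leader must move

**Lemma 7.** *Let $x\le b$, $\beta\in[0,1]$ and $\Lambda>0$. Suppose that $\sum_{i\in[a,b]}(\beta-y_i)\ge\Lambda$ for all $a\le x$. Then every $f\in\mathcal F$ satisfies*
$$f_x\le\beta+\frac{L_D(f)-L^*(D)}{2\Lambda}.$$
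*Symmetrically, let $a\le x$ and suppose that $\sum_{i\in[a,b]}(y_i-\beta)\ge\Lambda$ for all $b\ge x$. Then $f_x\ge\beta-(L_D(f)-L^*(D))/(2\Lambda)$.*

**Proof.** We prove the first statement. Suppose $\varepsilon=f_x-\beta>0$. Let $h_i=\min\{(f_i-\beta)_+,\varepsilon\}$ for $i\le b$, and $h_i=0$ for $i>b$. Then $f-h\in\mathcal F$, and $f_i-h_i\ge\beta$ wherever $h_i>0$. Hence
$$L_D(f)-L_D(f-h)\ge2\sum_ih_i(\beta-y_i)=2\int_0^\varepsilon\sum_{i:\,h_i>u}(\beta-y_i)\,du\ge2\varepsilon\Lambda.$$
The last step holds because each set $\{i:h_i>u\}$ is an interval $[a,b]$ with $a\le x$. ∎

**Lemma 8.** *For large $T$ and $2M\le t<\tau$:*

1. *Every $f\in\mathcal F$ with $L_{D_t}(f)\le L^*(D_t)+2\Gamma^\circ$, including $m^t$, lies within $2\delta$ of $\frac12$ between the buffers.*
2. *If $t$ ends the first stage of a cell, then $m^t\ge\frac12+(\frac23-\frac1{10})\delta$ on its part $W$.*
3. *If $t$ is the last trial but one of a cell, then $m^t\le\frac12+(\frac13+\frac1{10})\delta$ on its part $W$.*

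**Proof.** We use induction on $t$. By part 1 at earlier times, all label means so far lie within $2\delta$ of $\frac12$. Put $\xi_i=(y_i-\frac12)/\delta$. Put $\sigma_i=(\theta_i-\frac12)/\delta\in\{-1,1\}$ for pushes and buffer points, and $\sigma_i=0$ for probes.

Every interval $I$ used below has $n_I\ge0.99M$. Its labeled points then lie in at most $3+n_I/(2M)\le4n_I/M$ cells. By (R2), it contains at most $16pn_I$ probes. Together with (R3), this gives
$$\Big|\sum_{i\in I}(\xi_i-\sigma_i)\Big|\le35pn_I.$$
We apply Lemma 7 with $\Lambda=\delta M/4$. An excess loss of $\Gamma^\circ$ then allows a deviation of $\delta/10$.

*Part 1.* Let $x$ lie between the buffers, and let $I=[a,T]$ with $a\le x$. This interval contains the right buffer, and
$$\sum_I(\tfrac32-\xi_i)\ge(\tfrac12-35p)n_I\ge M/4.$$
Thus $f_x\le\frac12+(\frac32+\frac15)\delta$. The lower bound is symmetric.

*Part 2.* Let $x\in W$, and let $I$ run from the left end of the cell to some $b\ge x$. It contains all first-stage pushes of the cell, and all its labeled points other than probes have $\sigma_i=1$. So
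$$\sum_I(\xi_i-\tfrac23)\ge(\tfrac13-51p)n_I\ge M/4.$$

*Part 3.* Let $x\in W$, and let $I$ run from some $a\le x$ to the right end of the cell. It contains all second-stage pushes of the cell. Whenever $I$ meets the part $A^+$ of a cell, it contains the whole part $A^-$ of that cell. By (R2), each cell therefore contributes at most $2pM+1\le3pM$ to $\sum_I\sigma_i$. The left buffer contributes at most $0$. Hence $\sum_I\sigma_i\le12pn_I$, and
$$\sum_I(\tfrac13-\xi_i)\ge(\tfrac13-47p)n_I\ge M/4.\qquad∎$$

Let $\mathcal T$ be the set of main-phase trials $t<\tau$ that are not last in their cell. Let $S=\sum_{t\in\mathcal T}\Delta_t$ be the total movement. In each cell, some point of $W$ is never labeled. If all cells are completed, parts 2 and 3 show that the mean at this point moves by at least $2\delta/15\ge\delta/8$ during the trials in $\mathcal T$ of that cell. Consequently, with probability $1-o(1)$,
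$$\Gamma_\tau>\Gamma^\circ\qquad\text{or}\qquad S\ge k\delta/8.\tag{8}$$

### A.3 Movement produces regret

Let $\kappa=\frac12-\frac1\eta>0$. We claim that if $\delta$ is small enough, then for $2M\le t<\tau$, every unlabeled $j$ and both $y\in\{0,1\}$,
$$v_j(D_t)\le(1-\kappa)\,g(D_t,j,y)+e^{-\Omega(\sqrt T)}.\tag{9}$$

This is trivial for $\eta=\infty$, so let $\eta$ be finite. By (R1), the posterior probability that $L_{D_t}(f)>L^*(D_t)+2\Gamma^\circ$ is at most $e^{-\eta(2\Gamma^\circ-\Gamma_t)}\le e^{-\eta\Gamma^\circ}$. Let $Y$ be $f_j$ clipped to $[\frac12-2\delta,\frac12+2\delta]$. By Lemma 8, replacing $f_j$ by $Y$ changes the variance and the gap by $e^{-\Omega(\sqrt T)}$.

The loss $\ell=(y-Y)^2$ ranges over an interval of length $4\delta$, and $\operatorname{Var}\ell\ge(1-4\delta)^2\operatorname{Var}Y$. The gap for $Y$ is $K(\eta)/\eta$, where $K(\lambda)=\log\mathbb Ee^{\lambda(\mathbb E\ell-\ell)}$. We have $K(0)=K'(0)=0$. For $0\le\lambda\le\eta$, the derivative $K''(\lambda)$ is the variance of $\ell$ under a tilt whose density is at least $e^{-4\eta\delta}$. Therefore
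$$K(\eta)/\eta\ge\tfrac\eta2\,e^{-4\eta\delta}(1-4\delta)^2\operatorname{Var}Y.$$
Since $1-\kappa>2/\eta$, inequality (9) follows for small $\delta$.

Now let $t\in\mathcal T$, and let $j$ be the point attaining $\Delta_t$. With probability at least $p$, trial $t+1$ is a probe at $j$. Each label then has probability at least $\frac14$. So, given the history through trial $t$, the mean of $g_{t+1}$ is at least $\frac p4G(D_t,j)$. On the other hand, Lemma 3 gives
$$\Delta_t\le2\big[G(D_t,j)+g_t+v_j(D_{t-1})\big].$$
The last term vanishes for $\eta=\infty$. For finite $\eta$ we have $dQ_t/dQ_{t-1}\ge e^{-\eta}$, so (9) yields
$$v_j(D_{t-1})\le e^\eta v_j(D_t)\le e^\eta G(D_t,j)+e^{-\Omega(\sqrt T)}.$$

The event $t\in\mathcal T$ is determined by the end of trial $t$. We may therefore sum over $t$ to get
$$\mathbb ES\le C\,\mathbb E\sum_{2M<t\le\tau}g_t+o(1),$$
where $C\ge1$ depends on $\eta$ but not on $\delta$. With $c=\kappa/C$, a second use of (9) gives
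$$\mathbb E\sum_{2M<t\le\tau}(g_t-v_t)\ge c\,\mathbb ES-o(1).\tag{10}$$

### A.4 The forward step saves little

**Main phase.** Condition on everything that precedes the label in trial $t$. Write $i=i_t$ and $q=m^{t-1}_i$. The mean of $r_t$ is $(\theta_i-q)^2-(\theta_i-\hat y_t)^2$, which is at most $0$ in a probe.

In a push we have $|\theta_i-q|\le3\delta$ and $q=\varphi(q)$. Clipping $\hat y_t$ only brings it closer to $\theta_i$. Both $q$ and $\hat y_t$ lie in $[z^-,z^+]$, so the mean of $r_t$ is at most
$$2|\theta_i-q|\,|\varphi(\hat y_t)-q|\le6\delta\big(\varphi(z^+)-\varphi(z^-)\big).$$

Let $\Delta_t(y)$ be the value of $\Delta_t$ when the label is $y$. The points $i^-$ and $i^+$ remain unlabeled, and $m^t$ is isotonic. By the choice of $Q_t$,
$$\varphi(z^+)\le m^{t-1}_{i^+}+\Delta_t(1),\qquad\varphi(z^-)\ge m^{t-1}_{i^-}-\Delta_t(0).$$
The choice of the triple and Lemma 8 give $m^{t-1}_{i^+}-m^{t-1}_{i^-}\le4\delta/M$. Also, $\Delta_t(0)+\Delta_t(1)$ is at most four times the conditional mean of $\Delta_t$. There are at most $2Mk$ pushes, and each belongs to $\mathcal T$ unless it is trial $\tau$. Hence
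$$\mathbb E\sum_{2M<t\le\tau}r_t\le48\delta^2k+24\delta(\mathbb ES+1).\tag{11}$$

**Opening.** Let $\omega_t=z^+-z^-$ be the width of the forward interval in trial $t$. Then $r_t\le2\omega_t$. For finite $\eta$, the derivative of the refitted value with respect to the guess is at least $2\eta e^{-\eta}v_t$. Thus $v_t=O(\omega_t)$ in all cases.

Condition on the set $J$ of the first $t$ points, so that $i_t$ is uniform in $J$. For a label vector $y\in\{0,1\}^J$, let $\overline h(y)$ and $\underline h(y)$ be the pointwise maximum and minimum of the means of all leaders. Both belong to $\mathcal F$. Let $y^{i,b}$ be $y$ with coordinate $i$ set to $b$. For either choice of $h$,
$$\sum_{i\in J}\mathbb E\big[h_i(y^{i,1})-h_i(y^{i,0})\big]=\mathbb E\sum_{i\in J}h_i(y)\frac{y_i-\theta_i}{\theta_i(1-\theta_i)}\le5\sqrt t.$$
Indeed, since $h(y)\in\mathcal F$, the second sum is at most the largest suffix sum, possibly empty, of the independent centered fractions. Doob's $L^2$ inequality bounds its mean.

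Monotonicity in the guess gives $\overline h_i(y^{i,0})\le\underline h_i(y^{i,1})$. So the width when $i_t=i$ satisfies
$$\overline h_i(y^{i,1})-\underline h_i(y^{i,0})\le\big[\overline h_i(y^{i,1})-\overline h_i(y^{i,0})\big]+\big[\underline h_i(y^{i,1})-\underline h_i(y^{i,0})\big].$$
Averaging over $i\in J$ gives $\mathbb E\omega_t\le10/\sqrt t$. Therefore
$$\mathbb E\sum_{t\le2M}(g_t-v_t-r_t)\ge-O(\sqrt M)=-O(T^{1/4}).\tag{12}$$

### A.5 Combining the bounds

Choose $\delta\le c/2000$ small enough for (9). Substituting (10)–(12) into (7) and using (1),
$$B\ge\mathbb E\Big[\Gamma_\tau+\frac c2S\Big]-48\delta^2k-O(T^{1/4}).$$
Since $k\le\delta^2M/15$, we have $\Gamma^\circ\ge c\delta k/16$. By (8), the expectation is thus at least $(1-o(1))\,c\delta k/16$. The choice of $\delta$ gives $48\delta^2k\le c\delta k/32$. Finally, $k=(1+o(1))\,\delta\sqrt T/15$, so
$$B\ge(1-o(1))\frac{c\,\delta^2}{480}\sqrt T.\qquad∎$$
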